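# Local Dimension Governs The Accuracy Of Sign Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign random projections (SRP) store $k$ bits per vector and estimate angles with variance of order $1/k$. Kang and Wong lowered the constant by storing the angle from each vector to an extra vector. We determine how far the error can fall when the estimator knows the Gaussian projection matrix and the distribution $\mu$ of the data. We give an estimator which reads ordinary SRP codes, is unbiased for every pair, and has variance $O((1+d(x)+d(y))/k^2)$, where $d$ is an explicit local dimension of $\mu$. Our main theorem is a converse for **every** $\mu$. Up to constant factors in the error and in the number of bits, no estimator does better, except on a set of pairs of small measure. In this comparison, an error bound $\varepsilon$ must persist when the two vectors are moved by $4\varepsilon$. We also find the minimax order of the ordinary mean squared error under bounds on the spectrum of the data, and attain it with a fast estimator which needs only the leading singular vectors.

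## 1. Introduction

Goemans and Williamson (1995) used the fact that a random hyperplane separates two vectors with probability proportional to their angle. Charikar (2002) turned this fact into a hashing scheme, in which each vector is replaced by a short binary code and angles are read from Hamming distances.

The Hamming distance ignores whatever is known about the data. Kang and Wong (2018) showed that one well chosen extra vector improves it, and asked which choice improves it the most. We study the question behind theirs: what is the best accuracy that knowledge of the data can extract from SRP codes?

### 1.1. Sign Random Projections

Let $\mathbb S$ be the unit sphere of $\mathbb R^p$, $p\ge2$. We write $\theta(x,y)$ for the angle between $x$ and $y$, and $B(x,r)$ for the closed cap of angular radius $r$. The matrix $R$ has independent $N(0,I_p)$ columns $g_1,\dots,g_k$, and the code $v(x)$ has bits $v_i(x)=\mathbf 1\{\langle g_i,x\rangle\ge0\}$. We have

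$$\mathbb P[v_i(x)\ne v_i(y)]=\theta(x,y)/\pi. \tag{1}$$

The scaled Hamming distance is therefore unbiased for $\theta=\theta(x,y)$, with variance $\theta(\pi-\theta)/k$.

An *estimator* $T$ is a bounded, measurable, possibly randomized function of $(R,v(x),v(y))$. It may depend on a probability measure $\mu$ on $\mathbb S$ which describes the data. We put $\mathrm{MSE}_T(x,y)=\mathbb E(T-\theta(x,y))^2$. Throughout, $k=2n$ is even, and $c,C$ denote positive universal constants which may change from line to line.

### 1.2. Additional Information

Kang and Wong (2018) store the angle from each vector to an extra vector $\mathbf e$, and maximize the likelihood of a contingency table with known margins. Their asymptotic variance is $V/k$, where $V>0$ unless $x,y,\mathbf e$ are coplanar. With $s$ extra vectors, the table has $2^{s+1}$ cells and each data vector carries $s$ stored angles. Kang et al. (2026) relate likelihood estimators of this kind to control variates.

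Super-Bit LSH at a fixed depth (Ji et al., 2012) and unquantized queries (Li, 2019) also improve the constant in front of $1/k$. Stratified hyperplanes improve the exponent, by an amount which vanishes as $p$ grows (Bilyk & Lacey, 2017). The lower bounds of Yi et al. (2015) for binary embeddings concern worst case data.

One-bit compressed sensing reconstructs $x$ itself from its code (Jacques et al., 2013; Matsumoto & Mazumdar, 2022). Reconstruction under an arbitrary prior was studied by Jalal et al. (2021) for linear measurements, and by Ma et al. (2026) for sign measurements, where the upper and lower bounds differ by a power of the target accuracy. Reconstruction to within $\delta$ guarantees a squared error of order $\delta^2$ for angles. We obtain order $\delta/k+1/k^2$.

## 2. Our Contributions

For $t>0$ and $x\in\mathbb S$, we define

$$Z_t(x)=\int e^{-t\theta(x,z)}\,\mu(dz),\qquad d_t(x)=\ln\frac{Z_t(x)}{Z_{2t}(x)},\qquad \bar d_t=\int d_t\,d\mu .$$

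We call $d_t(x)$ the *local dimension* of $\mu$ at $x$ and scale $1/t$. If $\mu(B(x,r))$ is asymptotically proportional to $r^q$ as $r\to0$, then $d_t(x)\to q\ln2$. For the uniform measure with $p\to\infty$, we have $d_t(x)\to\pi t/2$. The function $Z_t$ also appears in the diversity measures of Leinster and Cobbold (2012). Since $\theta\le\pi$ and $\ln Z_t$ is $t$-Lipschitz,

$$0\le d_t\le\pi t,\qquad |d_t(x)-d_t(x')|\le3t\,\theta(x,x'). \tag{2}$$

We prove four results.

1. There is an unbiased estimator with variance at most $32\pi^2(1+d_{k/4\pi}(x)+d_{k/4\pi}(y))/k^2$ for every pair. Nothing is added to the codes (Theorem 2.2).

2. Let $\varepsilon_T(x,y)$ be the least $\varepsilon>0$ such that $T$ has root mean squared error at most $\varepsilon$ whenever $x$ and $y$ are moved by at most $4\varepsilon$. There is a universal $K$ such that, for every $\mu$, $T$ and $y$,
$$\int\exp\big(d_{Kk}(x)-Ck^2\varepsilon_T(x,y)^2\big)\,\mu(dx)\le1 .$$
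This is our main result (Theorem 3.5). It gives, for every $\mu$,
$$c\,\frac{1+\bar d_{Kk}}{k^2}\ \le\ \inf_T\iint\varepsilon_T^2\,d\mu\,d\mu\ \le\ C\,\frac{1+\bar d_{k/4\pi}}{k^2}. \tag{3}$$

3. Under bounds on the spectrum of the data, we determine the minimax ordinary mean squared error over all pairs, up to a constant factor. The leading singular vectors suffice to attain it (Theorem 4.1). If the eigenvalues after the first $s$ sum to at most $s^{-2\alpha}$ and $p\ge k$, its order is $k^{-1-\alpha/(1+\alpha)}$.

4. For pairs in general position with respect to the extra vectors, $b$ bits of stored angles lower the local dimension in our converse by at most $b$ (Theorem 4.2).

The main difficulty is the converse. The bits are noiseless and $\mu$ may be discrete, so the usual information inequalities give nothing. We prove an inequality which needs only the information in *one* bit given the others, and we bound that information by Fourier analysis.

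### 2.1. Our Estimator

We give each vector its own extra vector, which we decode from half of its bits. The angle between two extra vectors is known exactly, so it supplies a control variate for the other half. Fitting a control variate on part of the sample is a known device in Monte Carlo integration (Oates et al., 2017).

Suppose $\mathbf e_x,\mathbf e_y\in\mathbb S$ have been built from one half of the bits and the corresponding columns of $R$. Number the other half $1,\dots,n$, and put

$$z_i=\mathbf 1\{v_i(x)\ne v_i(y)\},\qquad c_i=\mathbf 1\{v_i(\mathbf e_x)\ne v_i(\mathbf e_y)\}-\theta(\mathbf e_x,\mathbf e_y)/\pi .$$

To guard against poor extra vectors, we choose the coefficient of $c_i$ by exponential weights (Cesa-Bianchi & Lugosi, 2006). For $b\in\{0,1\}$, let

$$w_{i,b}=\exp\Big(-\frac18\sum_{j<i}(z_j-bc_j)^2\Big),\qquad \beta_i=\frac{w_{i,1}}{w_{i,0}+w_{i,1}},\qquad Y=\frac\pi n\sum_{i=1}^n(z_i-\beta_ic_i). \tag{4}$$

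**Algorithm 1** Estimation With Decoded Extra Vectors

*Pre-processing stage*

1. Compute and store the SRP codes.

*Estimation stage*

2. Build $\mathbf e_x$ and $\mathbf e_y$ from the first halves of $v(x)$ and $v(y)$.
3. Compute $Y$ from the second halves by (4).
4. Exchange the halves and repeat to get $Y'$.
5. Return $\hat\theta=(Y+Y')/2$.

### 2.2. The Variance Of Our Estimator

**Theorem 2.1.** *Suppose the rule for building extra vectors satisfies $\mathbb E\,\theta(x,\mathbf e_x)\le\delta(x)$ for all $x$. Then for all $x,y\in\mathbb S$, the estimator $\hat\theta$ is unbiased for $\theta=\theta(x,y)$, and*

$$\mathrm{Var}[\hat\theta]\le\frac2k\min\big\{\theta(\pi-\theta),\ \pi(\delta(x)+\delta(y))\big\}+\frac{32\pi^2}{k^2}.$$

*Proof.* Condition on $\mathbf e_x,\mathbf e_y$. By (1), $c_i$ has mean zero, and $\beta_i$ depends only on earlier bits. Hence the variables $z_i-\beta_ic_i-\theta/\pi$ are martingale differences. So $\mathbb EY=\theta$ and

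$$\mathrm{Var}[Y]=\frac{\pi^2}{n^2}\Big(\mathbb E\sum_i(z_i-\beta_ic_i)^2-n\theta^2/\pi^2\Big).$$

The function $e^{-u^2/8}$ is concave on $[-2,2]$, so

$$w_{i+1,0}+w_{i+1,1}\le(w_{i,0}+w_{i,1})\,e^{-(z_i-\beta_ic_i)^2/8}.$$

Multiplying over $i$ gives $\sum_i(z_i-\beta_ic_i)^2\le\sum_i(z_i-bc_i)^2+8\ln2$ for both values of $b$. Therefore

$$\mathrm{Var}[Y]\le\frac{\pi^2}{n}\min_b\mathrm{Var}[z_1-bc_1]+\frac{8\pi^2}{n^2}.$$

For $b=0$ the variance on the right is $\theta(\pi-\theta)/\pi^2$. For $b=1$ it is at most the probability that the two indicators defining $z_1$ and $c_1$ differ. They can differ only if $v_1(x)\ne v_1(\mathbf e_x)$ or $v_1(y)\ne v_1(\mathbf e_y)$, which has probability at most $(\theta(x,\mathbf e_x)+\theta(y,\mathbf e_y))/\pi$.

The conditional mean of $Y$ is constant, so we may average these bounds over $\mathbf e_x,\mathbf e_y$. Finally, $\mathrm{Var}[\hat\theta]\le(\mathrm{Var}[Y]+\mathrm{Var}[Y'])/2$. □

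### 2.3. Choosing The Extra Vectors

Our first rule uses $\mu$. Let $H(z)$ be the Hamming distance between $v(x)$ and $v(z)$ on the $n$ available bits. We draw $\mathbf e_x$ from the probability measure proportional to $e^{-H(z)}\mu(dz)$. The analysis is a localized Gibbs posterior argument in the manner of Catoni (2007).

**Theorem 2.2.** *For every $\mu$, this rule satisfies $\mathbb E\,\theta(x,\mathbf e_x)\le16\pi\,d_{k/4\pi}(x)/k$. Hence for all $x,y\in\mathbb S$,*

$$\mathrm{Var}[\hat\theta]\le\frac{32\pi^2}{k^2}\big(1+d_{k/4\pi}(x)+d_{k/4\pi}(y)\big).$$

*Proof.* Put $t=n/\pi$, so that $\mathbb EH(z)=t\,\theta(x,z)$. Jensen's inequality gives

$$\frac t8\,\mathbb E\,\theta(x,\mathbf e_x)\le\mathbb E\ln\int e^{t\theta(x,z)/8-H(z)}\mu(dz)-\mathbb E\ln\int e^{-H(z)}\mu(dz).$$

As $H(z)$ is binomial, $\mathbb Ee^{-H(z)}\le\exp(-(1-e^{-1})t\,\theta(x,z))$. Since $1-e^{-1}-\frac18>\frac12$, the first term on the right is at most $\ln Z_{t/2}(x)$.

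For the second term, let $\tilde\mu(dz)=e^{-t\theta(x,z)}\mu(dz)/Z_t(x)$. Then

$$\ln\int e^{-H}d\mu\ge\ln Z_t(x)+\int\big(t\,\theta(x,z)-H(z)\big)\,\tilde\mu(dz),$$

and the last integral has mean zero. Thus $\mathbb E\,\theta(x,\mathbf e_x)\le8d_{t/2}(x)/t$. Now apply Theorem 2.1. □

Our second rule uses only a subspace $E$ of dimension $s\ge1$, with orthogonal projection $P$. Take disjoint batches of $1,2,4,\dots,2^J$ of the available bits, with $J$ maximal, so that $2^J>n/4$. Start from any unit vector $\mathbf e_0\in E$, and set

$$u_j=\mathbf e_j+\frac{\sqrt{2\pi}}{2^j}\sum_{i\in\text{batch }j}\big(v_i(x)-v_i(\mathbf e_j)\big)Pg_i,\qquad \mathbf e_{j+1}=\frac{u_j}{\|u_j\|}.$$

If $u_j=0$, we keep $\mathbf e_j$. The output is $\mathbf e_x=\mathbf e_{J+1}$. This is the update of binary iterative hard thresholding (Jacques et al., 2013; Matsumoto & Mazumdar, 2022), run on fresh batches with $P$ in place of thresholding.

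**Theorem 2.3.** *With this rule, for all $x,y\in\mathbb S$,*

$$\mathrm{Var}[\hat\theta]\le\frac Ck\Big(\frac sk+\mathrm{dist}(x,E)+\mathrm{dist}(y,E)\Big).$$

*Proof.* Condition on $\mathbf e_j$. Since $\mathbb E[v_i(x)g_i]=x/\sqrt{2\pi}$, we have $\mathbb Eu_j=Px$.

Write $g_i=g'+g''$, where $g'$ is the projection onto a plane containing $x$ and $\mathbf e_j$. The event $v_i(x)\ne v_i(\mathbf e_j)$ depends only on the direction of $g'$, which is independent of $\|g'\|$ and $g''$. Given this event, $\|Pg_i\|^2$ therefore has mean at most $2+s$. Hence

$$\mathbb E\|u_j-Px\|^2\le2(s+2)\,\theta(x,\mathbf e_j)\,2^{-j}.$$

Also $\theta(x,\mathbf e_{j+1})\le\pi\|u_j-x\|$. With $A_j=\mathbb E\,\theta(x,\mathbf e_j)$ and $\sigma=\mathrm{dist}(x,E)$, we obtain

$$A_{j+1}\le\pi\sigma+\pi\sqrt{2(s+2)A_j2^{-j}}\le\pi\sigma+A_j/4+2\pi^2(s+2)2^{-j}.$$

By induction, $A_j\le\frac43\pi\sigma+8\pi^2(s+2)2^{-j}$. So $A_{J+1}\le C(\sigma+s/k)$, and Theorem 2.1 applies. □

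### 2.4. The Cost Of Our Estimator

Under the second rule, the coordinates of the vectors $Pg_i$ are computed once, in $O(kps)$ time. Each pair then takes $O(ks)$ time, starting from the codes alone.

Under the first rule, a reference measure with $m$ atoms whose codes are precomputed takes $O(mk+p)$ time per pair. We do not claim an efficient sampler for general $\mu$.

Neither theorem assumes that $x$ and $y$ come from $\mu$ or lie near $E$. A wrong model causes no bias, and the variance remains at most twice that of SRP plus $32\pi^2/k^2$.

## 3. Optimality Of Our Estimator

### 3.1. Measuring The Error

A converse for every $\mu$ must exclude estimators which simply guess. For the uniform measure with $p\to\infty$, the constant $\pi/2$ has vanishing average error and reads no bits. We therefore require an estimator to notice changes of the size it claims to resolve.

Call $\varepsilon>0$ *admissible* at $(x,y)$ if $\mathrm{MSE}_T\le\varepsilon^2$ on $B(x,4\varepsilon)\times B(y,4\varepsilon)$. The *resolution* $\varepsilon_T(x,y)$ is the infimum of the admissible values.

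We will use the following observation several times. Suppose that $\mathrm{MSE}_T(x^\pm,y)\le\varepsilon^2$ and $\theta(x^+,y)-\theta(x^-,y)\ge4\varepsilon>0$. For every $a$ within $\varepsilon/4$ of the midpoint of these two angles, Chebyshev's inequality gives

$$\mathbb P_{x^+}[T>a]-\mathbb P_{x^-}[T>a]\ge1/3, \tag{5}$$

because $1-2(4/7)^2>1/3$. The codes of $x^+$ and $x^-$ differ with probability at most $k\,\theta(x^+,x^-)/\pi$. So (5) forces

$$\theta(x^+,x^-)\ge1/k. \tag{6}$$

**Lemma 3.1.** *For every $T$, the resolution is admissible and is at least $1/(4k)$. The estimator of Theorem 2.2 satisfies*

$$\varepsilon_{\hat\theta}(x,y)^2\le C\big(1+d_{k/4\pi}(x)+d_{k/4\pi}(y)\big)/k^2 .$$

*Proof.* Let $\varepsilon\le\pi/4$ be admissible. On a half great circle from $y$ to $-y$ through $x$, take an arc of length $4\varepsilon$ which contains $x$, and let $x^\pm$ be its ends. Then (6) gives $4\varepsilon\ge1/k$. A positive decreasing limit of admissible values is admissible, which proves the first claim.

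Let $D=1+d_{k/4\pi}(x)+d_{k/4\pi}(y)$. By (2) and Theorem 2.2, $\mathrm{MSE}_{\hat\theta}\le32\pi^2(D+2k\varepsilon)/k^2$ on $B(x,4\varepsilon)\times B(y,4\varepsilon)$. This is at most $\varepsilon^2$ when $k\varepsilon$ is a large enough constant times $\sqrt D$. □

Since $\mathrm{MSE}_T$ is continuous, $\varepsilon_T$ is lower semicontinuous, and hence measurable.

### 3.2. A Leave-One-Out Information Inequality

For $j=1,\dots,N$ and $t\in[0,1]$, let $q_j=q_{j,t}$ be the law of a pair $\omega=(g,b)$. Here $g$ is standard Gaussian and $b$ is a bit with $\mathbb P[b=1\mid g]=p_j(t,g)$. We assume that $p_j$ is continuously differentiable in $t$, with $|\dot p_j|$ bounded by a multiple of $\|g\|$.

Fix $t$. Draw $J$ uniformly from $\{1,\dots,N\}$, and let $\mathcal D$ consist of $2k-1$ independent samples from $q_J$. Let $\nu$ be the posterior law of $J$ given $\mathcal D$. For a fresh Gaussian $g$, put

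$$F=\sum_j\nu(j)\,p_j(t,g),\qquad G=\sum_j\nu(j)\,\dot p_j(t,g),\qquad I=\mathbb E\,\frac{G^2}{F(1-F)}, \tag{7}$$

with $0/0=0$. The posterior is not differentiated in $G$, and this is what makes $I$ tractable.

**Lemma 3.2.** *Suppose that at time $t$, any two of the laws $q_j$ are within total variation distance $1-\gamma$, where $\gamma>0$. Then every function $\psi$ of $k$ independent samples, with values in $[0,1]$, satisfies*

$$\Big|\frac{d}{dt}\,\frac1N\sum_j\mathbb E_j\psi\Big|\le\sqrt{kI/\gamma}.$$

*Proof.* We may assume $\psi$ is symmetric. Take $2k$ samples, and let $U$ be the average of $\psi$ over all subsets of size $k$. Then $\mathbb E_jU=\mathbb E_j\psi$ at all times. This averaging makes $U$ stable, as in bagging (Soloff et al., 2024).

Under $q_j$, use the Hoeffding decomposition (Hoeffding, 1948; Efron & Stein, 1981). It writes a square integrable function of independent variables as an orthogonal sum of components indexed by sets $A$ of variables. Each component depends only on the variables in $A$, and has mean zero in each of them.

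A set of size $\ell$ lies in a fraction $\binom k\ell/\binom{2k}\ell\le2^{-\ell}$ of the subsets of size $k$. Hence the components $U_A$ and $\psi_A$ satisfy

$$\sum_{|A|=\ell}\mathbb E_jU_A^2=\frac{\binom k\ell}{\binom{2k}\ell}\sum_{|A|=\ell}\mathbb E_j\psi_A^2 .$$

Write $U=U(\mathcal D,\omega)$, where $\omega$ is the last sample. By symmetry,

$$\mathbb E_j\big(U-\mathbb E_j[U\mid\mathcal D]\big)^2=\frac1{2k}\sum_A|A|\,\mathbb E_jU_A^2\le\frac{\max_\ell\ell2^{-\ell}}{2k}\,\mathrm{Var}_j[\psi]\le\frac1{16k}. \tag{8}$$

For fixed $\mathcal D$, let $m_j$ and $V_j$ be the mean and variance of $U(\mathcal D,\cdot)$ under $q_j$. The measure $\min(q_i,q_j)$ has mass at least $\gamma$. Integrating $(m_i-m_j)^2\le2(U-m_i)^2+2(U-m_j)^2$ against it gives

$$\gamma(m_i-m_j)^2\le2V_i+2V_j .$$

We average over independent $i,j\sim\nu$. In the joint model with random $J$, the law of total variance then gives $\mathrm{Var}[U\mid\mathcal D]\le(1+2/\gamma)\sum_j\nu(j)V_j$.

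Let $W=U(\mathcal D,(g,1))-U(\mathcal D,(g,0))$. Given $\mathcal D$ and $g$, the last bit equals $1$ with probability $F$. So by (8),

$$\mathbb E[W^2F(1-F)]=\mathbb E\,\mathrm{Var}[U\mid\mathcal D,g]\le\mathbb E\,\mathrm{Var}[U\mid\mathcal D]\le\frac3{16\gamma k}.$$

By the product rule and symmetry, the derivative in the lemma equals $2k\,\mathbb E[W\dot p_J]=2k\,\mathbb E[WG]$. By the Cauchy–Schwarz inequality, its absolute value is at most $2k\sqrt{3I/(16\gamma k)}$. □

### 3.3. Moving A Large Packing

We now show that the points of a large packing of a cap of radius $r$ can each be moved by about $\sqrt{r/k}$, in arbitrary directions, with little effect on the law of the code.

**Theorem 3.3.** *There is a universal $C_0\ge100$ with the following property. Let $1/k\le r\le\pi$. Let $x_1,\dots,x_N\in B(o,r)$ have pairwise angles at least $r/4$, with $\ln N\ge C_0kr$. Let $x_j^+,x_j^-\in B(x_j,\eta)$, where $\eta\le\sqrt{r/k}/C_0$. Then there is a nonempty set $\mathcal J$ of indices such that, for $J$ uniform on $\mathcal J$, the laws of $(R,v(x_J^+))$ and $(R,v(x_J^-))$ are within total variation distance $1/4$.*

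*Proof.* The constants $c,C$ in this proof do not depend on $C_0$.

**Step 1: Paths and smoothing.** Since $kr\ge1$, we have $\eta\le r/100$. For each $j$, at most one point lies at angle less than $r/8$ from $-x_j$. We discard one point from each such pair and call the remaining index set $\mathcal J$. We reuse $N$ for its size, which is at least $\frac12e^{C_0kr}$.

Let $x_j(t)$, $0\le t\le1$, traverse the shortest arc from $x_j^-$ to $x_j^+$ at constant speed. It stays in $B(x_j,\eta)\subset B(o,2r)$, and $\|\dot x_j(t)\|\le2\eta$. For $i\ne j$,

$$r/5\le\theta(x_i(t),x_j(t))\le\min\{4r,\ \pi-r/10\}\le40\pi/41. \tag{9}$$

Fix a smooth symmetric probability density $\varphi$ supported in $[-1,1]$. Put $\tau=1/(20k)\le r$ and $\varphi_\tau(u)=\varphi(u/\tau)/\tau$. We replace each bit by

$$b=\mathbf 1\{\langle g,x_j(t)\rangle+\tau\zeta\ge0\},$$

with an independent $\zeta\sim\varphi$. The probability that any of the $k$ bits changes is at most $k\tau=1/20$. It suffices to show that the two smoothed mixtures are within distance $1/10$.

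With the same $g$ and $\zeta$, the bits for $i$ and $j$ agree whenever $\langle g,x_i(t)\rangle$, $\langle g,x_j(t)\rangle$ and $\zeta$ have the same sign. By (9), Lemma 3.2 applies with $\gamma=1/82$. We will prove that

$$I\le C\eta^2/r\quad\text{for every }t. \tag{10}$$

Integrating Lemma 3.2 over $t$ then bounds the distance by $C\eta\sqrt{k/r}\le C/C_0$, which is at most $1/10$ for large $C_0$.

From now on we fix $t$ and write $x_j$ for $x_j(t)$. Set $w=\langle g,o\rangle$ if $r<1/4$, and $w=0$ otherwise.

**Step 2: The posterior is spread out.** Let $\kappa=\sum_j\nu(j)^2$. We claim that

$$\mathbb E\kappa\le e^{-kr}. \tag{11}$$

Suppose $r<1/4$. Then $\langle g,x_j\rangle=w\cos\vartheta+\xi\sin\vartheta$, where $\vartheta\le2r$ and $\xi$ is standard normal and independent of $w$. So for every $j$,

$$\mathbb P_j\big[b\ne\mathbf 1\{w\ge0\}\mid w\big]\le h(w):=\mathbb P_\xi\big[r(4|\xi|+2)\ge|w|\big].$$

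The density of $w$ is bounded, so $\mathbb E\sqrt{h(w)}\le Cr$. If $r\ge1/4$, both statements hold with $h=1$.

Let $\mathbf g,\mathbf w,\mathbf b$ list the values of $g,w,b$ in $\mathcal D$. We have $\kappa\le\max_j\nu(j)$, and the maximum of numbers in $[0,1]$ is at most the square root of their sum. Using Jensen's inequality given $\mathbf w$, we get

$$\mathbb E\kappa\le\frac1N\,\mathbb E\sum_{\mathbf b}\max_j\mathbb P_j[\mathbf b\mid\mathbf g]\le\frac1N\,\mathbb E\sum_{\mathbf b}\Big(\sum_j\mathbb P_j[\mathbf b\mid\mathbf w]\Big)^{1/2}.$$

Given $j$ and $\mathbf w$, the bits are independent. So $\mathbb P_j[\mathbf b\mid\mathbf w]$ is at most the product of $h(w_i)$ over those $i$ with $b_i\ne\mathbf 1\{w_i\ge0\}$. Therefore

$$\mathbb E\kappa\le N^{-1/2}\,\mathbb E\prod_{i=1}^{2k-1}\big(1+\sqrt{h(w_i)}\big)\le N^{-1/2}e^{Ckr}.$$

This proves (11) for large $C_0$.

**Step 3: A pointwise bound.** For fixed $\mathcal D$ and $g$, define

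$$f(u)=\sum_j\nu(j)\,\varphi_\tau(u-\langle g,x_j\rangle),\qquad M=\sup|f''|,\qquad \Gamma=\sum_j\nu(j)\,\varphi_\tau(\langle g,x_j\rangle)\langle g,\dot x_j\rangle^4 .$$

Then $f$ is a probability density, $F=\int_0^\infty f$, and $G=\sum_j\nu(j)\varphi_\tau(\langle g,x_j\rangle)\langle g,\dot x_j\rangle$. Hölder's inequality gives

$$G^2\le f(0)^{3/2}\,\Gamma^{1/2}.$$

Since $0\le f(u)\le f(0)+f'(0)u+Mu^2/2$ for all $u$, we have $|f'(0)|\le\sqrt{2Mf(0)}$. By Taylor's formula, $f(u)\ge f(0)/2$ for $|u|\le\frac14\sqrt{f(0)/M}$. Both $F$ and $1-F$ are therefore at least $f(0)^{3/2}/(8\sqrt M)$, and one of them is at least $1/2$. We conclude that

$$\frac{G^2}{F(1-F)}\le16\sqrt{M\Gamma}. \tag{12}$$

**Step 4: A random projection of the posterior is smooth.** We follow the Fourier approach to projections of Kaufman (1968). Let $\chi(\lambda)=\sum_j\nu(j)e^{\mathrm i\lambda\langle g,x_j\rangle}$.

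Let $x_j'$ be the projection of $x_j$ onto $o^\perp$ if $r<1/4$, and let $x_j'=x_j$ otherwise. This projection shrinks distances within $B(o,1/2)$ by at most a constant factor. So (9) gives $\|x_i'-x_j'\|\ge cr$ for $i\ne j$, and

$$\mathbb E\big[|\chi(\lambda)|^2\mid\mathcal D,w\big]\le\sum_{i,j}\nu(i)\nu(j)\,e^{-\lambda^2\|x_i'-x_j'\|^2/2}\le\kappa+e^{-c\lambda^2r^2}.$$

By Fourier inversion, $M\le\int\lambda^2|\hat\varphi(\tau\lambda)|\,|\chi(\lambda)|\,d\lambda$. The function $\hat\varphi$ is bounded by $1$ and decays rapidly. Hence

$$\mathbb E[M\mid\mathcal D,w]\le\bar M:=C\big(r^{-3}+\sqrt\kappa\,\tau^{-3}\big).$$

By (11),

$$\mathbb E\bar M\le Cr^{-3}\big(1+e^{-kr/2}(20kr)^3\big)\le Cr^{-3}. \tag{13}$$

**Step 5: Averaging over the hyperplane.** Let $\Lambda=1+w^2/r^2$. In both cases $\mathbb E\Lambda^{-1}\le Cr$, so $\mathbb E[M/\Lambda]\le Cr^{-2}$ by (13).

Next we bound $\mathbb E[\Lambda\Gamma]$. Fix $j$ and condition on $\langle g,x_j\rangle=u$. Only $|u|\le\tau\le r$ contributes. As $\dot x_j\perp x_j$, the variable $\langle g,\dot x_j\rangle$ is still centered normal, with standard deviation at most $2\eta$. The variable $w$ is normal, with mean at most $r$ in absolute value and standard deviation at most $2r$. The conditional mean of $\Lambda\langle g,\dot x_j\rangle^4$ is thus at most $C\eta^4$.

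Since $\mathbb E\varphi_\tau(\langle g,x_j\rangle)\le1$ and $g$ is independent of $\mathcal D$, we get $\mathbb E[\Lambda\Gamma]\le C\eta^4$. Now (12) and the Cauchy–Schwarz inequality give

$$I\le16\sqrt{\mathbb E[M/\Lambda]\;\mathbb E[\Lambda\Gamma]}\le C\eta^2/r,$$

which is (10). □

### 3.4. The Lower Bound For Every Distribution

By Theorem 3.3, the set on which an estimator is accurate contains no large packing. We convert this bound on local entropy, in the sense of Le Cam (1973), into a statement about $\mu$. Fix a universal constant $K\ge4(C_0+1)$ such that $2\pi K$ is an integer, and put $C_1=7KC_0^2$.

**Lemma 3.4.** *Fix an estimator $T$, a vector $y$ and a number $L\ge1$. Suppose each $x$ in a set $A\subset\mathbb S$ has two points $x^\pm\in B(x,\sqrt L/k)$ for which (5) holds for all $a$ in some closed interval of length $1/(Lk)$, lying within $\sqrt L/k$ of $\theta(x,y)$. Then $A$ is contained in a closed set $A'$ such that*

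$$\int_{A'}e^{d_{Kk}(x)}\mu(dx)\le e^{C_1L}. \tag{14}$$

*If $L\ge k$, then (14) holds for $A'=\mathbb S$ with no hypothesis.*

*Proof.* Put $t=Kk$ and $\delta=C_0^2L/k$. If $\delta>\pi$, then $d_t\le t\delta$ by (2), and we take $A'=\mathbb S$. This covers $L\ge k$. Assume now that $\delta\le\pi$.

Let $\delta\le r\le\pi$. We claim that every $r/4$-separated subset of $A\cap B(o,r)$ has at most $e^{(C_0+1)kr}\le e^{tr/4}$ points. Each of its points has a threshold $a$ for (5) which is a multiple of $1/(Lk)$ and lies within $2r$ of $\theta(o,y)$. There are at most $4Lkr+1\le e^{kr}$ such multiples, because $kr\ge10^4L$.

If the claim failed, at least $e^{C_0kr}$ points would share a threshold $a$. Since $y$ is fixed, $\mathbf 1\{T>a\}$ is a test based on $(R,v(x))$. By (5), it separates the mixtures of the $x^+$ and of the $x^-$ by $1/3$, over any nonempty subset of these points. This contradicts Theorem 3.3 with $\eta=\sqrt L/k$.

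Let $\mathcal N$ be a maximal $\delta$-separated subset of $A$, and let $Q(r)=\sup_z|\mathcal N\cap B(z,r)|$. For $\delta\le r\le\min(4\delta,\pi)$, the claim gives $Q(r)\le e^{tr/4}$. For $4\delta<r\le\pi$, covering by caps of radius $r/4$ gives $Q(r)\le e^{tr/4}Q(r/4)$. By induction, $Q(r)\le e^{tr/2}$ for $\delta\le r\le\pi$. So $Q(r)\le e^{t(r+\delta)/2}$ for all $r\ge0$, and for every $z$,

$$\sum_{o\in\mathcal N}e^{-t\theta(o,z)}\le\int_0^\infty te^{-tr}Q(r)\,dr\le2e^{t\delta/2}. \tag{15}$$

Let $A'=\bigcup_{o\in\mathcal N}B(o,\delta)$, and partition it into Borel sets $A_o\subset B(o,\delta)$. For $x\in A_o$, we have $Z_t(x)\le e^{t\delta}Z_t(o)$ and $Z_{2t}(x)\ge e^{-4t\delta}\mu(A_o)$. Together with (15), this gives

$$\int_{A'}\frac{Z_t}{Z_{2t}}\,d\mu\le e^{5t\delta}\sum_{o\in\mathcal N}Z_t(o)\le2e^{11t\delta/2}\le e^{7t\delta}=e^{C_1L}.\qquad\square$$

**Theorem 3.5.** *For every probability measure $\mu$ on $\mathbb S$, every estimator $T$ using $k$ bits, and every $y\in\mathbb S$,*

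$$\int\exp\big(d_{Kk}(x)-Ck^2\varepsilon_T(x,y)^2\big)\,\mu(dx)\le1 .$$

*Proof.* Write $\varepsilon=\varepsilon_T(x,y)$ and $L(x)=\lceil128k^2\varepsilon^2\rceil$. By Lemma 3.1, $8\le L(x)\le144k^2\varepsilon^2$. Let $A_L=\{x:L(x)=L\}$.

If $L<k$ and $x\in A_L$, then $4\varepsilon\le\sqrt L/k<1$. The points $x^\pm$ from the proof of Lemma 3.1 satisfy (5) on an interval of length $\varepsilon/2\ge1/(8k)\ge1/(Lk)$. This interval lies within $4\varepsilon$ of $\theta(x,y)$, so Lemma 3.4 applies. If $L\ge k$, its last sentence applies.

Hence $\int_{A_L}e^{d_{Kk}}d\mu\le e^{C_1L}$ for every $L$. With $C=144(C_1+1)$, the integral in the theorem is at most $\sum_{L\ge8}e^{-L}<1$. □

Like Rissanen's (1984) converse for universal coding, the theorem allows an estimator to be unusually good only on a small set.

**Corollary 3.6.** *The bounds (3) hold for every $\mu$. Moreover, let $T$ be any estimator using $k$ bits, and let $\hat\theta$ be the estimator of Theorem 2.2 using $4\pi Kk$ bits. For independent $x,y\sim\mu$ and every $u\ge0$,*

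$$\mathbb P\big[\varepsilon_{\hat\theta}(x,y)^2>C(1+u)\,\varepsilon_T(x,y)^2\big]\le2e^{-u}.$$

*Proof.* Theorem 3.5 and Jensen's inequality give $\bar d_{Kk}\le Ck^2\int\varepsilon_T(x,y)^2\mu(dx)$ for every $y$. With Lemma 3.1, this proves (3).

Theorem 3.5 also holds with $x$ and $y$ exchanged. By Markov's inequality, both $d_{Kk}(x)$ and $d_{Kk}(y)$ are at most $Ck^2\varepsilon_T(x,y)^2+u$, except with probability $2e^{-u}$. Substitute this in Lemma 3.1 and use $k^{-2}\le16\varepsilon_T^2$. □

The local dimension can fall abruptly as $t$ grows, as it does for the uniform measure on a large orthonormal set. This is why our comparison allows a constant factor in the number of bits. If $1+\bar d_{k/4\pi}$ and $1+\bar d_{Kk}$ are comparable, the two sides of (3) agree at the same $k$.

## 4. Singular Vectors And Stored Angles

### 4.1. The Minimax Error For A Given Spectrum

Kang and Wong choose the first singular vector as a heuristic, and report the error averaged over all pairs. We now find the minimax order of this ordinary average error. No perturbation of the pairs is involved.

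Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\int xx^T\mu(dx)$, and put $\sigma_s(\mu)=(\sum_{i>s}\lambda_i)^{1/2}$. This is the least root mean squared distance from the data to a subspace of dimension $s$.

**Theorem 4.1.** *Let $1\ge a_1\ge\dots\ge a_p=0$, with $a_1\ge1/k$. Let $\mathcal P$ be the set of all $\mu$ with $\sigma_s(\mu)\le a_s$ for every $s$, and put $\Delta=\min_{1\le s\le p}(s/k+a_s)$. Then*

$$c\,\frac\Delta k\le\sup_{\mu\in\mathcal P}\ \inf_T\iint\mathrm{MSE}_T\,d\mu\,d\mu\le C\,\frac\Delta k .$$

*The estimator of Theorem 2.3 attains the upper bound when $s$ attains $\Delta$ and $E$ is spanned by the top $s$ eigenvectors.*

*Proof.* For this $E$ we have $\int\mathrm{dist}(x,E)\,d\mu\le\sigma_s(\mu)\le a_s$, so Theorem 2.3 gives the upper bound.

For the lower bound, let $m=\lfloor k\Delta/2\rfloor$. Since $\Delta\le\min(2,p/k)$, we have $m\le\min(k,p/2)$.

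Suppose $m<3C_0$, so that $\Delta\le C/k$. Let $\mu$ be uniform on two points at angle $1/k$. Then $\mu\in\mathcal P$. The two points have the same code with probability at least $1-1/\pi$, and on this event the angles $0$ and $1/k$ cannot be distinguished. The average error is therefore at least $c/k^2$.

Suppose $m\ge3C_0$. Then $a_m\ge\Delta-m/k\ge m/k$. Put $r=m/(3C_0k)$ and $\eta=\sqrt{r/k}/C_0\le r$. Fix $o\in\mathbb S$, and choose unit vectors $u_1,\dots,u_N$ in an $m$-dimensional subspace of $o^\perp$, with pairwise distances at least $1/2$ and $N\ge2^{m-1}$. To obtain them, lift a maximal $1/2$-separated subset of the unit ball of $\mathbb R^{m-1}$ to a hemisphere. Set

$$x_j=o\cos r+u_j\sin r,\qquad x_j^\pm=o\cos(r\pm\eta)+u_j\sin(r\pm\eta).$$

The pairwise angles of the $x_j$ are at least $\frac12\sin r\ge r/4$, and $\ln N\ge m/3=C_0kr$. So Theorem 3.3 applies and gives an index set $\mathcal J$.

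Let $\mu$ put mass $1/2$ on $o$, and spread mass $1/4$ uniformly over each of $\{x_j^+\}_{j\in\mathcal J}$ and $\{x_j^-\}_{j\in\mathcal J}$. We have $\sigma_s(\mu)\le2r\le a_m\le a_s$ for $s\le m$, and $\sigma_s(\mu)=0$ for $s>m$. Thus $\mu\in\mathcal P$.

When $y=o$, the true angle is $r+\eta$ on one family and $r-\eta$ on the other. The two error probabilities of the test $T>r$ sum to at least $3/4$. The average error is therefore at least $\frac18\cdot\frac34\eta^2\ge c\Delta/k$. □

For example, let $p\ge k$ and $a_s=s^{-\alpha}$ for $s<p$, with $\alpha>0$. The best $s$ is of order $k^{1/(1+\alpha)}$, and the minimax error is of order $k^{-1-\alpha/(1+\alpha)}$. Polynomial decay of the spectral tail thus improves the exponent of SRP, however large $p$ is.

### 4.2. What Stored Angles Can Add

Let $E$ be the span of some extra vectors chosen independently of $R$. Suppose each code is accompanied by a label of $b$ bits, which depends only on the projection of the vector onto $E$. Storing $s$ angles in double precision gives $b=64s$. For $0<\rho\le1$, we say $(x,y)$ is in *$\rho$-general position* if

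$$\mathrm{dist}(x,E)\ge\rho\quad\text{and}\quad\mathrm{dist}(y,\mathrm{span}(E,x))\ge\rho .$$

**Theorem 4.2.** *Let $T$ be an estimator which also reads the labels. Fix $y$ and $L\ge1$. Let $A$ be the set of $x$ such that $(x,y)$ is in $\rho$-general position and, for some $0<\varepsilon\le\sqrt L/k$, we have $\mathrm{MSE}_T(\cdot,y)\le\varepsilon^2$ on $B(x,6\varepsilon/\rho)$. Then for every $\mu$ and $u\ge0$, the set*

$$\{x\in A:\ d_{Kk}(x)\ge b+CL/\rho^2+u\}$$

*has outer $\mu$-measure at most $e^{-u}$.*

*Proof.* Put $L'=36L/\rho^2$. We show that the points of $A$ with any one label satisfy (14) with $L'$ in place of $L$. Summing over the $2^b$ labels and using Markov's inequality then proves the theorem.

We may assume $L'<k$, which gives $\varepsilon\le\rho^2/2$. Write $x=x_E+x_\perp$ with $x_E\in E$ and $x_\perp\perp E$. Let $z$ be the unit vector along the component of $y$ orthogonal to $\mathrm{span}(E,x)$. With $\ell=2\varepsilon/\rho\le\|x_\perp\|$, set

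$$x^\pm=x_E+\sqrt{1-\ell^2/\|x_\perp\|^2}\;x_\perp\mp\ell z .$$

These unit vectors have the same label as $x$, and $\theta(x^\pm,x)\le3\ell=6\varepsilon/\rho\le\sqrt{L'}/k$. Also

$$\theta(x^+,y)-\theta(x^-,y)\ge\langle x^--x^+,y\rangle\ge2\ell\rho=4\varepsilon .$$

By (6), $\varepsilon\ge\rho/(12k)$. So (5) holds on an interval of length $\varepsilon/2\ge1/(L'k)$, which lies between the two angles. Once the labels are fixed, $T$ is an ordinary estimator, and Lemma 3.4 applies. □

For fixed $\rho$, stored angles can therefore beat the order of our lower bound on a large set only when their total length is at least comparable to the local dimension. They can help much more when the data lie almost inside $E$, which is the case of small $\rho$.

## 5. Future Work And Other Hashing Algorithms

**Other hash families** - The proofs of Theorems 2.1 and 2.2 use only (1) and independence. They hold for independent draws from any hash family, with $\theta(x,y)$ defined as $\pi$ times the probability of no collision. For minwise hashing, this gives an unbiased estimate of the Jaccard distance with the corresponding local dimension bound. Our converse uses Gaussian hyperplanes, and we have not proved it for other families.

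**Constants** - The constants in Section 3 are large and have not been optimized, and we report no experiments. The best constant in front of $d/k^2$ remains open.

**Computation** - Theorem 2.1 accepts any reconstruction method. An efficient decoder for a class of models, with error of order $d/k$, would give an efficient estimator with variance of order $(1+d)/k^2$ for that class.

## 6. Conclusion

For every data distribution, the best resolution obtainable from SRP codes is governed by the local dimension, up to constant factors in the error and in the number of bits. Extra vectors suffice to reach this limit, provided each data vector has its own. They can be decoded from the existing bits, so no angles need to be stored.
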